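\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rF}{{\mathrm F}}
\newcommand{\rC}{{\mathrm C}}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\tw}{\widetilde w}
\newcommand{\hTh}{\widehat\Theta}
\newcommand{\OL}{O_{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Why Is Estimate-and-Track Optimal? A Short Proof for\\ Cost-Aware Learning under Unknown Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with a labeling budget can buy a full response vector or one weighted average of its entries, with weights it does not know.
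For the linear version of this problem, Xu, Jha, Singh, and Wilder proved that their estimate-and-track policy has cumulative risk at most $\Phi\log T+O(1)$, and that no adaptive policy improves the coefficient $\Phi$ in the local minimax sense.
We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions.
For the upper bound, we solve the algorithm's Fisher-scoring step in closed form, and the formula shows that a projection removes the error in the weights.
For the lower bound, we integrate by parts along fixed directions for which a unit of budget buys no more information from coarse labels than from fine ones.
Neither argument computes an inverse information matrix.
\end{abstract}

\section{Introduction}

Labels often come at more than one level of detail. An evaluator can grade an answer on $K$ criteria or, for a lower price, give one overall grade that averages the criteria with unstated weights. A learner who wants to predict all $K$ grades must divide its budget between the two, and the best division depends on the weights it does not know.

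\citet{xu2026} settled this problem to first order in a linear model. Their main result (Theorem~6 there) says that an epochal estimate-and-track policy, EET, attains the risk coefficient of the best fixed division, and that no adaptive policy does better. The coefficient has an elementary formula, while the proof goes through perturbation bounds for the joint Fisher information of the regression matrix and the weights. These bounds need care because the number of coarse labels can be bounded, proportional to the budget, or anything between. Can the theorem be proved without them?

Our approach uses one matrix: the projection $P$ that annihilates the changes in the coarse regression vector caused by changing the weights. The estimator in EET is a fine-label estimate plus a correction that passes through $P$. The directions that give the lower bound are also read off from $P$.

\textbf{Summary of Contributions.}
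The model, the algorithm, and the optimality theorem are due to \citet{xu2026}. We contribute a simpler proof, which assumes none of their results.

\begin{itemize}
\item \textbf{An explicit scoring step.} Formula~\eqref{eq:step} replaces the block inversion of the information matrix, the Lipschitz bounds on its inverse, and the five classes of remainders in their Appendix~C.8.
\item \textbf{One estimate for the allocation.} We compare the sample counts with their ideal values at every budget level. This removes the strong-convexity analysis of the plug-in share and the separate accounting for periods when the predictor is frozen (their Appendices~C.6 and~C.7).
\item \textbf{A lower bound that is linear in the counts.} The policy enters only through a linear function of its expected counts, which the budget constraint controls. This removes the Schur-complement perturbation and the case distinction in their Appendix~C.9.
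\end{itemize}

Their static frontier for unknown weights (Theorem~3 there) follows from the same lemmas.

\section{Related Works}

We describe what we take from the original proof and where the other tools come from.

\textbf{Two-resolution supervision.}
The only earlier proof we know is that of \citet{xu2026}. We keep its device of conditioning on the design stream, its split of the parameter directions into two groups, and its bound on the tracking imbalance. Our Lemma~\ref{lem:pilot} is a pathwise version of their pilot analysis, and the optimal share in Proposition~\ref{prop:share} is theirs.

\textbf{Information bounds and design duality.}
Our integration by parts is the standard proof of the trace form of the van Trees inequality \citep{gill1995}. \citet{gill2008} combined that form with a linear upper bound on information that holds for every measurement, in quantum state estimation. \citet{armstrong2022} treats adaptive experiments, including cost constraints, through a least favorable submodel in which no assignment rule gains information over the optimal one. The underlying duality goes back to \citet{elfving1952}; see \citet{sagnol2011} for multiresponse designs. We apply this idea by writing down the dual directions for the present model.

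\textbf{One-step estimation.}
That Fisher scoring solves a weighted least-squares problem is classical \citep{wedderburn1974}. Here the solution is a control-variate correction of the kind used in multifidelity estimation \citep{peherstorfer2016}. Its insensitivity to the weights is an instance of Neyman orthogonality \citep{chernozhukov2018}.

\section{Problem Setup}

This section restates the setting of \citet{xu2026}. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\subsection{Problem Formulation}

The parameter is $\vartheta=(\Theta,w)$, where $\Theta\in\R^{d\times K}$ and $w$ belongs to the probability simplex $\Delta_K$. In round $t$ the learner picks a resolution $r_t\in\{\rF,\rC\}$, pays $c_{r_t}$, and sees a covariate $x_t\in\R^d$ together with
\[
Y_t=\Theta^\top x_t+\varepsilon_t\in\R^K\quad\text{(fine)},
\qquad\text{or}\qquad
Y_t=x_t^\top\Theta w+\varepsilon_t\in\R\quad\text{(coarse)}.
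\]
The estimate $\hTh_b$ at budget level $b$ may use the queries completed within total cost $b$.

\subsection{Key Quantities}

\begin{definition}[Risk]
For a fixed initial budget $B_0$ and integer levels $b\ge B_0$, put
\[
L_b(\vartheta):=\E_\vartheta\|\hTh_b-\Theta\|^2,
\qquad
\mathfrak R_T(\vartheta):=\sum_{b=B_0}^T L_b(\vartheta).
\]
\end{definition}

For whitened covariates, $L_b$ is the mean squared error in predicting $\Theta^\top x$ at a fresh $x$.

\begin{definition}[Dimensions and information ratio]
\[
D:=d-K+1,\qquad A:=dK-D,\qquad
\rho:=\frac{c_\rF\sigma_\rF^2}{c_\rC\sigma_\rC^2},\qquad
\lambda:=\rho\|w\|^2\in[\rho/K,\rho],
\]
where $\sigma_\rF^2$ and $\sigma_\rC^2$ are the two noise variances.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Data and protocol]
\label{ass:data}
The covariates are i.i.d., centered, bounded, and whitened: $\E x_tx_t^\top=I_d$. The noises are $\mathcal N(0,\sigma_\rF^2I_K)$ or $\mathcal N(0,\sigma_\rC^2)$, independent of one another and of the covariates. Costs and variances are positive and known. Policies are predictable, meaning that $r_t$ is chosen before $(x_t,\varepsilon_t)$ is drawn.
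\end{assumption}

\begin{assumption}[Regular class]
\label{ass:class}
We have $d\ge K\ge2$. Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\R^K$. For fixed $\tau,\kappa,M>0$, the parameter lies in
\[
\mathcal P:=\{(\Theta,w):\ w\in\Delta_K,\ \min\nolimits_i w_i\ge2\tau,\ \sigma_{\min}(\Theta Q)\ge\kappa,\ \|\Theta\|_{\mathrm{op}}\le M\}.
\]
\end{assumption}

We write $P_\Theta$ for the orthogonal projection of $\R^d$ with kernel $\Theta\mathbf 1^\perp$. It has rank $D$ whenever $\Theta Q$ has full column rank. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constants in the assumptions and the tuning of the algorithm.

\section{Static Allocation}

For $n$ fine and $k$ coarse labels, define
\begin{equation}
\label{eq:R}
\alpha:=\frac{n}{\sigma_\rF^2},\qquad
\gamma:=\frac{k}{\sigma_\rC^2},\qquad
R(n,k):=\frac A\alpha+\frac{D}{\alpha+\gamma\|w\|^2}.
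\end{equation}
The function $R$ is homogeneous of degree $-1$, and $\|\nabla R(n,k)\|\le C/n^2$. When a share $\eta\in[0,1)$ of spending is coarse, a unit of budget buys the counts $\nu(\eta):=((1-\eta)/c_\rF,\ \eta/c_\rC)$, and
\[
R(\nu(\eta))=c_\rF\sigma_\rF^2\left(\frac A{1-\eta}+\frac D{1-\eta+\lambda\eta}\right).
\]
Let $\Phi(\vartheta):=\min_\eta R(\nu(\eta))$. This is the coefficient $\Phi^\star_{\mathrm U}$ of \citet{xu2026}.

\begin{proposition}[Optimal share]
\label{prop:share}
Let $q:=\sqrt{\max\{1,\,D(\lambda-1)/A\}}$. The minimum is attained only at $\eta^\star(\lambda)=(q-1)/(\lambda+q-1)$, and
\begin{equation}
\label{eq:dual}
\lambda D\le Aq^2+D,
\qquad
\Phi=c_\rF\sigma_\rF^2\,\frac{(Aq+D)^2}{Aq^2+D}.
\end{equation}
For $\lambda\in[\rho/K,\rho]$, both $\eta^\star$ and $\Phi$ are Lipschitz in $\lambda$, and $\eta^\star\le1-c$.
\end{proposition}

\begin{proof}
Write $\eta=(z-1)/(\lambda+z-1)$ with $z\in[1,\infty)$. Then $R(\nu(\eta))=c_\rF\sigma_\rF^2(\lambda+z-1)(A+D/z)/\lambda$. Its derivative has the sign of $Az^2-D(\lambda-1)$, so the minimizer is $z=q$. By definition, $Aq^2+D=\max\{A+D,\lambda D\}$. The formula for $\Phi$ is immediate if $q=1$, and otherwise follows on substituting $\lambda=(Aq^2+D)/D$. The last assertions hold because $q\ge1$ is Lipschitz in $\lambda$.
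\end{proof}

\section{Online Adaptation}

We first specify EET, then state the theorem and the lemmas behind it.

\subsection{The Estimate-and-Track Policy}

\begin{definition}[Pilot]
Take a sample containing both resolutions. If the average of $x_ix_i^\top$ over its fine observations is at least $I_d/2$, let $\tTh$ be their least-squares fit, projected onto a fixed compact convex set containing every admissible $\Theta$. Otherwise let $\tTh$ be a fixed point of that set. Obtain an estimate $\widetilde u$ of $\Theta w$ from the coarse observations in the same way. Finally, let $\tw$ minimize $\|\widetilde u-\tTh v\|$ over $v\in\Delta_K$ with $\min_iv_i\ge\tau$.
\end{definition}

\begin{definition}[Predictor]
Deal the observations of each resolution alternately into two folds. For each fold, start at the pilot $(\tTh,\tw)$ of the other fold and add the inverse expected Fisher information times the score. Both are computed for the current fold at the pilot, with its counts regarded as fixed. Call the matrix component of the result $\check\Theta$. If the guard $\sigma_{\min}(\tTh Q)\ge\kappa/2$ fails, let $\check\Theta$ be the bounded projected fine regression instead. The predictor $\hTh$ is the mean of the two matrices $\check\Theta$, projected onto a fixed operator-norm ball containing every admissible $\Theta$.
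\end{definition}

\begin{algorithm}[ht]
\caption{EET \citep{xu2026}, with fixed $B_0$, $\zeta_0\in(0,1/4)$, and $\eta_{\mathrm{des}}\in(0,1)$}
\begin{algorithmic}[1]
\State Spend $B_0$ on a fixed schedule that gives both resolutions to the \emph{design stream} and to each fold of the \emph{estimation stream}. Set $s\gets0$.
\For{epochs $j=0,1,2,\ldots$, each with allowance $2^jB_0$}
\State Compute the pilot from all design data so far and set $\widehat\eta_j\gets\eta^\star(\rho\|\tw\|^2)$.
\State Spend the fraction $\zeta_0/(j+2)^2$ of the allowance on design data, with coarse share $\eta_{\mathrm{des}}$.
\While{the rest of the allowance can pay for an estimation query}
\State A coarse query would add $(1-\widehat\eta_j)c_\rC$ to $s$, and a fine query would add $-\widehat\eta_jc_\rF$.
\State If just one query is affordable and it would increase $|s|$, end the epoch.
\State Make the affordable query that leaves $|s|$ smallest (fine on ties), and update $s$.
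\State Recompute the predictor from all estimation data, and keep it until the next update.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{First-Order Optimality}

Fix an interior point $\vartheta_\star=(\Theta_\star,w_\star)$ of $\mathcal P$ in the affine space $\{\mathbf 1^\top w=1\}$. Let $\mathcal U_\delta$ be the ball of radius $\delta$ about $\vartheta_\star$ in that space, with $\delta$ small enough that $\mathcal U_\delta\subset\mathcal P$.

\begin{theorem}[Optimality of EET]
\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:class}, for all $T\ge B_0$ and $\vartheta\in\mathcal P$, EET satisfies
\begin{equation}
\label{eq:upper}
\mathfrak R_T(\vartheta)\le\Phi(\vartheta)\log T+C,
\qquad\text{and}\qquad
\sup_{\mathcal U_\delta}\mathfrak R_T\le(\Phi(\vartheta_\star)+C\delta)\log T+C.
\end{equation}
Every predictable policy, with any estimators, satisfies
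\begin{equation}
\label{eq:lower}
\sup_{\mathcal U_\delta}\mathfrak R_T\ge\frac{\Phi(\vartheta_\star)}{1+C\delta}\,\log\frac{T}{B_0+C\delta^{-2}}.
\end{equation}
In particular,
\[
\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \frac1{\log T}\ \inf_{\mathrm{policy},\,\hTh}\ \sup_{\mathcal U_\delta}\mathfrak R_T=\Phi(\vartheta_\star).
\]
\end{theorem}

This contains all three assertions of Theorem~6 of \citet{xu2026}, with the dependence on $\delta$ made explicit. It covers every value of $\lambda$, including the break-even point.

\textbf{Proof roadmap.}
Lemma~\ref{lem:pilot} bounds the error of a pilot. From it we deduce that EET collects nearly the ideal counts $b\nu(\eta^\star)$ (Lemma~\ref{lem:counts}) and that the predictor has risk nearly $R$ for fixed counts (Lemma~\ref{lem:risk}). The gradient bound on $R$ then gives~\eqref{eq:upper}. Lemma~\ref{lem:info} is a family of lower bounds indexed by a weight $z$, and the choice $z=q$ gives~\eqref{eq:lower}. Appendix~\ref{app:proofs} contains the complete proofs.

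Write $X=\OL(a)$ if $(\E\|X\|^p)^{1/p}\le C_pa$ for every $1\le p<\infty$, uniformly over $\mathcal P$. By H\"older's inequality, $\OL(a)\OL(a')=\OL(aa')$, whether or not the factors are independent.

\begin{lemma}[Pilot error]
\label{lem:pilot}
For fixed counts $n,k\ge1$, the pilot satisfies $\tTh-\Theta=\OL(n^{-1/2})$ and $\tw-w=\OL(n^{-1/2}+k^{-1/2})$.
\end{lemma}

\begin{lemma}[Sample counts]
\label{lem:counts}
Let $N(b)=(N_\rF(b),N_\rC(b))$ be the estimation-stream counts of EET at budget $b$. For every $b\ge C$, we have $N_\rF(b)\ge cb$ on all sample paths, and
\[
\E\|N(b)-b\nu(\eta^\star)\|\le\frac{Cb}{(\log b)^2}.
\]
\end{lemma}

\begin{lemma}[Risk for fixed counts]
\label{lem:risk}
For fixed counts $N=(N_\rF,N_\rC)$ with $N_\rF\ge2$ and $2\le N_\rC\le C_0N_\rF$, the predictor satisfies
\[
\E\|\hTh-\Theta\|^2\le R(N)+CN_\rF^{-3/2},
\]
where $C$ may also depend on $C_0$.
\end{lemma}

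\begin{lemma}[Weighted information bound]
\label{lem:info}
There is a prior on $\mathcal U_\delta$ under which, for every $z\ge1$, budget $b$, predictable policy, and estimator,
\[
\E\|\hTh_b-\Theta\|^2\ge
\frac{(Az+D)^2}{(Az^2+D)\,\bar n/\sigma_\rF^2+(D\|w_\star\|^2+C\delta)\,\bar k/\sigma_\rC^2+C\delta^{-2}}.
\]
Here $\bar n$ and $\bar k$ are the expected numbers of fine and coarse queries completed by budget $b$. Expectations include the prior, and $C$ may also depend on an upper bound for $z$.
\end{lemma}

Other choices of $z$ identify the minimax risk of every fixed share.

\begin{corollary}[Static frontier]
\label{cor:static}
Fix $\eta\in[0,1)$ and take the counts $B\nu(\eta)$, rounded down. As $B\to\infty$, every limit point of $B\inf_{\hTh}\sup_{\mathcal U_\delta}\E\|\hTh-\Theta\|^2$ lies within $C_\eta\delta$ of $R(\nu(\eta))$, evaluated at $\vartheta_\star$. The best share is positive exactly when $\lambda>dK/(d-K+1)$.
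\end{corollary}

\section{Discussion and Conclusion}

The two halves of Theorem~\ref{thm:main} correspond to the two expressions for $\Phi$. EET attains the minimum over shares, and the lower bound produces the ratio in~\eqref{eq:dual}. The allocation needs only a first-order estimate because the design stream already costs a fraction $(\log b)^{-2}$ of the budget, which exceeds the error in the share. The finer quadratic estimate in Lemma~7 of \citet{xu2026} is therefore not needed, and we do not reprove it. Taking $\delta=1/\log T$ in Theorem~\ref{thm:main} also shows that the minimax cumulative risk on this shrinking ball is $\Phi(\vartheta_\star)\log T+O(\log\log T)$.

\appendix

\section*{Appendix Roadmap}

Appendix~\ref{app:main} derives the theorem from the four lemmas, which are proved in Appendices~\ref{app:pilot}--\ref{app:info}. Appendix~\ref{app:static} treats the static corollary and is not needed for the theorem.

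\section{Proof Details}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Upper bound.}
The counts $N(b)$ are functions of the design data alone. Conditionally on the whole design stream, $\hTh_b$ is therefore the predictor computed from fixed numbers $N(b)$ of independent observations. This is true at every level $b$, including levels inside a design block. For large $b$, Lemma~\ref{lem:counts} gives $N_\rF(b)\ge cb$, while $2\le N_\rC(b)\le b/c_\rC$. So Lemma~\ref{lem:risk} applies. Since $\|\nabla R\|\le C/b^2$ on the segment from $N(b)$ to $b\nu(\eta^\star)$,
\[
L_b\le R(b\nu(\eta^\star))+\frac{C}{b^2}\,\E\|N(b)-b\nu(\eta^\star)\|+\frac{C}{b^{3/2}}
\le\frac{\Phi(\vartheta)}b+\frac{C}{b(\log b)^2}.
\]
The last term is summable, and $L_b\le C$ at the finitely many remaining levels because the predictor is bounded. This proves the first bound in~\eqref{eq:upper}. The second follows because $\Phi$ is Lipschitz.

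\paragraph{Lower bound.}
Evaluate $\lambda$ and $q$ at $\vartheta_\star$. By~\eqref{eq:dual} and the budget constraint $c_\rF\bar n+c_\rC\bar k\le b$,
\[
\frac{(Aq^2+D)\,\bar n}{\sigma_\rF^2}+\frac{D\|w_\star\|^2\,\bar k}{\sigma_\rC^2}
=\frac{(Aq^2+D)\,c_\rF\bar n+\lambda D\,c_\rC\bar k}{c_\rF\sigma_\rF^2}
\le\frac{(Aq^2+D)\,b}{c_\rF\sigma_\rF^2}
=\frac{(Aq+D)^2\,b}{\Phi(\vartheta_\star)}.
\]
Lemma~\ref{lem:info} with $z=q$ thus bounds the Bayes risk at level $b$ from below by
\[
\frac{\Phi(\vartheta_\star)}{(1+C\delta)(b+C\delta^{-2})}.
\]
The prior does not depend on $b$, so the sum of these bounds over $B_0\le b\le T$ is at most $\sup_{\mathcal U_\delta}\mathfrak R_T$. Comparing the sum with an integral gives~\eqref{eq:lower}. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
\label{app:pilot}

For a sample of $n$ fine and $k$ coarse observations, let $G_\rF$ and $G_\rC$ be the respective averages of $x_ix_i^\top$, and put
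\[
E:=\frac1n\sum_{\text{fine}}x_i\varepsilon_i^\top,
\qquad
e:=\frac1k\sum_{\text{coarse}}x_i\varepsilon_i.
\]
An average of $n$ centered i.i.d.\ variables with all moments finite is $\OL(n^{-1/2})$, as one sees by expanding an even power. Hence
\begin{equation}
\label{eq:moments}
E,\ G_\rF-I=\OL(n^{-1/2}),
\qquad
e,\ G_\rC-I=\OL(k^{-1/2}).
\end{equation}
If $G_\rF\succeq I/2$, the least-squares error is $G_\rF^{-1}E$, and projection does not enlarge it. Otherwise $\|G_\rF-I\|\ge1/2$ and the error is bounded. In both cases
\[
\|\tTh-\Theta\|\le2\|E\|+C\|G_\rF-I\|=\OL(n^{-1/2}).
\]
Likewise $\widetilde u-\Theta w=\OL(k^{-1/2})$. Put $\xi:=\|\tTh-\Theta\|+\|\widetilde u-\Theta w\|$. Since $\tw-w\in\mathbf 1^\perp$ and $w$ is feasible in the problem defining $\tw$,
\[
\kappa\|\tw-w\|\le\|\Theta\tw-\Theta w\|\le\|\tTh\tw-\widetilde u\|+\xi\le\|\tTh w-\widetilde u\|+\xi\le2\xi.
\]
This gives the bound on $\tw$. \qed

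\subsection{Proof of Lemma~\ref{lem:counts}}
\label{app:counts}

Each epoch spends all but $O(1)$ of its allowance. So there is a deterministic $m=\log_2b+O(1)$ such that only epochs $j\le m$ can have begun by budget $b$. Let $\ell_j\in[0,2^jB_0]$ be the estimation spending of epoch $j$ up to that level, and put
\[
V:=\sum_{j=0}^m\frac{2^j}{(j+2)^2}\le\frac{Cb}{(\log b)^2}.
\]
The inequality holds because, from $j=1$ on, the terms grow by a factor of at least $9/8$. The rest of $b$ consists of initialization, design spending, and $O(1)$ per epoch. Hence $0\le b-\sum_j\ell_j\le CV$.

The two possible increments of $s$ lie on opposite sides of zero, and a query that is the only affordable one is never made if it increases $|s|$. By induction, $|s|\le\max\{c_\rF,c_\rC\}$. After initialization, coarse estimation spending equals $\sum_j\ell_j\widehat\eta_j+s$ and fine estimation spending equals $\sum_j\ell_j(1-\widehat\eta_j)-s$. Therefore
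\[
N(b)=\sum_{j=0}^m\ell_j\,\nu(\widehat\eta_j)+O(1).
\]
As $\widehat\eta_j\le1-c$, this gives $N_\rF(b)\ge cb$ for large $b$.

The pilot of epoch $j$ uses deterministic counts, each at least $c2^j/(j+2)^2$. By Lemma~\ref{lem:pilot} and the Lipschitz property of $\eta^\star$, we get $\E|\widehat\eta_j-\eta^\star|\le C(j+2)2^{-j/2}\le C/(j+2)^2$. Thus
\[
\E\|N(b)-b\nu(\eta^\star)\|\le CV+C\sum_{j=0}^m2^j\,\E|\widehat\eta_j-\eta^\star|\le CV,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:risk}}
\label{app:risk}

Consider one fold, with counts $(n,k)$, so that $1\le k\le Cn$. Define $\alpha,\gamma$ by~\eqref{eq:R}, and let $E,e,G_\rF,G_\rC$ refer to this fold. The counts of the other fold are within a factor of two of these, so its pilot satisfies $\tTh-\Theta=\OL(n^{-1/2})$ and $\tw-w=\OL(k^{-1/2})$. Write $P=P_\Theta$ and $\widetilde P=P_{\tTh}$.

\paragraph{The scoring step.}
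Suppose first that the guard holds. The fine and coarse averages of covariate times residual at the pilot are
\[
F=E+G_\rF(\Theta-\tTh),
\qquad
f=e+G_\rC(\Theta w-\tTh\tw).
\]
In a direction $(H,a)\in\R^{d\times K}\times\mathbf 1^\perp$, the score is $\alpha\langle F,H\rangle+\gamma\langle f,H\tw+\tTh a\rangle$, and the expected information is the positive definite form $\alpha\|H\|^2+\gamma\|H\tw+\tTh a\|^2$. The scoring step minimizes the information minus twice the score. Equivalently, it minimizes
\[
\alpha\|H-F\|^2+\gamma\|H\tw+\tTh a-f\|^2.
\]
Minimizing over $a$ turns the second term into $\gamma\|\widetilde P(H\tw-f)\|^2$. The normal equation for $H$ is then $\alpha(H-F)=\gamma\widetilde P(f-H\tw)\tw^\top$. Substitution verifies that its solution gives
\begin{equation}
\label{eq:step}
\check\Theta=\tTh+H=\tTh+F+\widetilde P\,(f-F\tw)\,g(\tw)^\top,
\qquad
g(v):=\frac{\gamma v}{\alpha+\gamma\|v\|^2}.
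\end{equation}

\paragraph{Linearization.}
By~\eqref{eq:moments} and the pilot rates,
\[
\tTh+F=\Theta+E+\OL(1/n),
\qquad
\tTh\tw+f=\Theta w+e+\OL(1/k).
\]
Multiply the first relation by $\tw$ and subtract it from the second. Since $E(\tw-w)=\OL(1/k)$,
\[
f-F\tw=e-Ew+\Theta(w-\tw)+\OL(1/k),
\]
which is $\OL(k^{-1/2})$. The map $\Theta\mapsto P_\Theta$ is smooth where $\Theta Q$ has full rank, hence Lipschitz on compact subsets of that region. So $\widetilde P-P=\OL(n^{-1/2})$ under the guard. Because $P\Theta(w-\tw)=0$, we obtain
\[
\widetilde P(f-F\tw)=P(e-Ew)+\OL(1/k).
\]
On the simplex, $g$ and its derivative are bounded by $C\gamma/\alpha\le Ck/n$. Thus $g(\tw)=\OL(k/n)$ and $g(\tw)-g(w)=\OL(\sqrt k/n)$. The powers of $k$ cancel in~\eqref{eq:step}, leaving
\begin{equation}
\label{eq:linear}
\check\Theta-\Theta=Z+\OL(1/n),
\qquad
Z:=E+P(e-Ew)\,g(w)^\top.
\end{equation}
If the guard fails, then $\|\tTh-\Theta\|\ge\kappa/2$. The indicator of this event is at most $4\|\tTh-\Theta\|^2/\kappa^2=\OL(1/n)$. The fallback is bounded and $Z=\OL(1)$, so~\eqref{eq:linear} holds without restriction.

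\paragraph{Variance.}
The entries of $E$ and $e$ are centered and uncorrelated, with variances $1/\alpha$ and $1/\gamma$ respectively. Write $g=g(w)$, and note that $(1/\gamma+\|w\|^2/\alpha)\,g=w/\alpha$. Since $P$ has rank $D$,
\[
\E\|Z\|^2=\frac{dK}\alpha-\frac{2D\langle g,w\rangle}\alpha+D\left(\frac1\gamma+\frac{\|w\|^2}\alpha\right)\|g\|^2
=\frac{dK-D\langle g,w\rangle}{\alpha}=R(n,k).
\]
Now let the two folds have counts $N_1,N_2$ and linear terms $Z_1,Z_2$. Each $Z_i$ is centered and depends only on its own fold. The coordinates of $2N_i-N$ are at most one in absolute value, so
\[
\E\left\|\frac{Z_1+Z_2}2\right\|^2=\frac{R(2N_1)+R(2N_2)}2=R(N)+O(N_\rF^{-2}).
\]
The final projection does not increase the error. By~\eqref{eq:linear} and the triangle inequality in $L^2$,
\[
\E\|\hTh-\Theta\|^2\le\bigl(\sqrt{R(N)}+C/N_\rF\bigr)^2\le R(N)+CN_\rF^{-3/2},
\]
where the last step uses $R(N)\le C/N_\rF$. \qed

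\subsection{Proof of Lemma~\ref{lem:info}}
\label{app:info}

\paragraph{Directions.}
Let $h_1,\ldots,h_D$ be an orthonormal basis of the range of $P_{\Theta_\star}$. Extend the matrices $H_j:=h_jw_\star^\top/\|w_\star\|$, $j\le D$, to an orthonormal basis $H_1,\ldots,H_{dK}$ of $\R^{d\times K}$. For $j\le D$, set $a_j=0$ and $z_j=1$. For $j>D$, the vector $H_jw_\star$ is orthogonal to every $h_i$ and so lies in $\Theta_\star\mathbf 1^\perp$. For these $j$, choose $a_j\in\mathbf 1^\perp$ with $H_jw_\star+\Theta_\star a_j=0$, and set $z_j=z$. Then $\|a_j\|\le1/\kappa$, and on $\mathcal U_\delta$,
\begin{equation}
\label{eq:sums}
\sum_jz_j=Az+D,\qquad
\sum_jz_j^2=Az^2+D,\qquad
\sum_jz_j^2\|H_jw+\Theta a_j\|^2\le D\|w_\star\|^2+C\delta.
\end{equation}
Indeed, the last sum is a polynomial in $\vartheta$ that equals $D\|w_\star\|^2$ at $\vartheta_\star$. Let $\partial_j$ denote differentiation along the constant vector $z_j(H_j,a_j)$.

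\paragraph{Scores.}
Take the prior density $\mu(\vartheta)\propto(1-\|\vartheta-\vartheta_\star\|^2/\delta^2)_+^2$. It is continuously differentiable, and $\int\|\nabla\mu\|^2/\mu\le C\delta^{-2}$. The parameter and the history through budget $b$ have joint density
\[
\Lambda=\mu(\vartheta)\exp\Bigl(-\sum_{\text{fine}}\frac{\|Y_t-\Theta^\top x_t\|^2}{2\sigma_\rF^2}-\sum_{\text{coarse}}\frac{(Y_t-x_t^\top\Theta w)^2}{2\sigma_\rC^2}\Bigr)
\]
with respect to $d\vartheta$ times a measure on histories. That measure absorbs the covariate law, the policy, and the Gaussian normalizing constants, none of which involves $\vartheta$. Put
\[
S_j:=\partial_j\log\Lambda
=\partial_j\log\mu+\frac{z_j}{\sigma_\rF^2}\sum_{\text{fine}}x_t^\top H_j\varepsilon_t
+\frac{z_j}{\sigma_\rC^2}\sum_{\text{coarse}}x_t^\top(H_jw+\Theta a_j)\,\varepsilon_t.
\]
There are at most $b/\min\{c_\rF,c_\rC\}$ queries. The resolution of query $t$, and whether it fits within $b$, are decided before $(x_t,\varepsilon_t)$ is drawn. Given $\vartheta$, the summands are therefore martingale differences, so they are orthogonal to one another and to $\partial_j\log\mu$. Using $\E x_tx_t^\top=I$ and~\eqref{eq:sums},
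\begin{equation}
\label{eq:scores}
\sum_j\E S_j^2\le(Az^2+D)\frac{\bar n}{\sigma_\rF^2}+(D\|w_\star\|^2+C\delta)\frac{\bar k}{\sigma_\rC^2}+C\delta^{-2}.
\end{equation}

\paragraph{Integration by parts.}
We may assume that $\hTh_b$ is bounded, since projecting it onto $\{\|\Theta\|_{\mathrm{op}}\le M\}$ cannot increase its loss. For each history, $\Lambda$ is continuously differentiable and compactly supported in $\vartheta$, and $\hTh_b$ does not depend on $\vartheta$. Hence
\[
\int\langle\hTh_b-\Theta,H_j\rangle\,\partial_j\Lambda\,d\vartheta=z_j\int\Lambda\,d\vartheta.
\]
Integrate over histories, which~\eqref{eq:scores} permits, and sum over $j$. The Cauchy--Schwarz inequality gives
\[
(Az+D)^2=\Bigl(\E\sum_j\langle\hTh_b-\Theta,H_j\rangle S_j\Bigr)^2\le\E\|\hTh_b-\Theta\|^2\cdot\sum_j\E S_j^2.
\]
Together with~\eqref{eq:scores}, this proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:static}}
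\label{app:static}

Constants here may depend on $\eta$. For $\eta>0$, the upper bound follows from Lemma~\ref{lem:risk}, because $R(\nu(\eta))$ is Lipschitz in $w$. For $\eta=0$, take the scoring step in $\Theta$ alone. Then $\check\Theta=\tTh+F=\Theta+E+\OL(1/n)$ and $\E\|E\|^2=R(n,0)$, so the same conclusion holds.

For the lower bound, apply Lemma~\ref{lem:info} with $z=1+\lambda\eta/(1-\eta)$, evaluated at $\vartheta_\star$. Then $\gamma\|w_\star\|^2=(z-1)\alpha+O(1)$, so the denominator in that lemma is at most $z(Az+D)\alpha+C\delta B+C\delta^{-2}$. The claim follows because $B(Az+D)/(z\alpha)\to R(\nu(\eta))$.

Finally, Proposition~\ref{prop:share} shows that $\eta^\star>0$ exactly when $q>1$, that is, when $\lambda D>A+D=dK$. \qed

\end{document}
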